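# Ordered Schemes in Static Risk-Based Group Testing: A Counterexample and Short Proofs of Corrected Statements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static group testing scheme assigns subjects to groups by risk rank, using a rule fixed before the risks are observed. The main theorem of Aprahamian, Bish, and Bish (2020, Theorem 2) asserts that some optimal static Dorfman scheme is always *ordered*, meaning that each group consists of consecutive ranks. We show that this is false as stated, so it has no proof at full strength, and we give short proofs of corrected statements. (1) For each fixed risk vector, the known optimality of ordered schemes follows from one sorting step. (2) The static theorem holds if only one group size is allowed. It also holds if group sizes are at most $M$ and risks are at most $1/M$. (3) For every $M\ge4$, the bound $1/M$ cannot be raised. In particular, there is an instance with 23 subjects and independent, identically distributed, continuous risks in which no ordered scheme is optimal whenever two or more group sizes are allowed.

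**Keywords:** group testing • Dorfman testing • ordered partitions • rearrangement inequality • order statistics

## 1. Introduction and Motivation

Laboratories can screen many subjects cheaply by testing their specimens together. In the procedure of Dorfman (1943), each group is tested once, and the members of a positive group are then tested one at a time. When subjects differ in *risk*, their probability of being positive, the tester must also decide who is grouped with whom. A natural answer is to sort the subjects by risk and cut the list into consecutive groups. The best such *ordered* scheme can be found by a shortest path computation, so it matters whether this restriction loses anything.

For known risks, it does not. Hwang (1975) proves this for perfect tests, and Aprahamian et al. (2019) treat imperfect tests. These results belong to a broader theory of consecutive partitions (Hwang 1981, Chakravarty et al. 1985, Hwang and Rothblum 1996, Gao et al. 1999). Anily and Federgruen (1991) and Hwang and Rothblum (2004) give conditions under which the parts can also be arranged by size. The property depends on the testing procedure: Malinovsky (2019) shows that it fails for the Sterrett and modified Dorfman procedures.

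Aprahamian et al. (2020), hereafter ABB, study *static* schemes, in which one partition of the ranks serves every batch of random risks. Their Theorem 2 states that an ordered static scheme is always optimal, and their shortest path formulation (their Theorem 3) rests on it. Their proof fixes a realization of the risks and improves a given scheme by interchanges. However, the ordered scheme it reaches depends on that realization, whereas a static scheme must be chosen in advance.

Our aim was a simpler proof of that theorem. **This aim cannot be met at full strength, because the theorem is false.** Our contributions are as follows.

First, we prove the realization-by-realization statement that ABB's argument addresses, for all parameter values (Theorem 1). The statement is known, and the use of convexity comes from the partitioning literature above. Our proof reduces that idea to one sort and the inequality $x-1\ge\log x$. It needs no interchange cases, no separate treatment of the three performance measures, no termination argument, and no description of a polytope.

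Second, we give conditions under which one ordered scheme works for every realization, which proves the static theorem under those conditions (Theorem 2 and Corollary 1). For arbitrary risks, we bound the loss from ordering in terms of the largest optimal group size (Corollary 2).

Third, we construct counterexamples that satisfy all of ABB's assumptions (Theorem 3). We are not aware of an earlier counterexample.

Sections 2 and 3 set up the model, Section 4 states the positive results, Section 5 gives the counterexample, and Section 6 concludes. All proofs are in the appendix, and none relies on a lemma or theorem of ABB.

## 2. The Notation and the Decision Problem

We use ABB's model. A batch has $N$ subjects, whose estimated risks are independent and identically distributed (iid) continuous random variables in $[0,1]$. Their order statistics are $\tilde P^{(1)}\le\dots\le\tilde P^{(N)}$.

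A subject with estimate $p$ is evaluated at risk $t(p,z)\in[0,1]$, where $t$ is continuous and nondecreasing in each argument, and $t(p,0)=p$. The constant $z$ is $0$ in ABB's expectation-based model and is the maximal error $\delta$ in their robust model. Below, "risk" always means $t(\cdot,z)$. Put
$$U_m=1-t(\tilde P^{(m)},z),\qquad\text{so that}\qquad 1\ge U_1\ge\dots\ge U_N\ge0 .$$
We write $\boldsymbol u$ for a realization of $\boldsymbol U$, and $\pi(A)=\prod_{m\in A}u_m$ for the probability that all subjects in $A$ are negative. Inside expectations, $\pi$ is evaluated at $\boldsymbol U$.

A *scheme* $\boldsymbol\Omega=(\Omega_1,\dots,\Omega_g)$ is a partition of the ranks $\{1,\dots,N\}$ into groups of sizes $n_i=|\Omega_i|$. Its *shape* is the multiset of these sizes. A group of size one is a *singleton*, and any other group is a *pool*. A scheme is *feasible* if it uses at most $\gamma$ distinct sizes, so feasibility depends only on the shape.

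**Definition 1.** A scheme is *ordered* if each of its groups consists of consecutive ranks.

The test has sensitivity $Se$ and specificity $Sp$, with $\sigma=Se+Sp-1\ge0$. False negatives, false positives, and tests have weights $\lambda_1,\lambda_2,\lambda_3\ge0$, respectively, which sum to one.

## 3. Optimization Model and the Objective Function

### 3.1. Optimization Model

Let $C(\boldsymbol\Omega,\boldsymbol u)$ be the expected cost of a scheme given $\boldsymbol u$. ABB's common-form problem is
$$\textbf{CM:}\qquad\text{minimize }\ F(\boldsymbol\Omega)=\mathbf E\,[C(\boldsymbol\Omega,\boldsymbol U)]\ \text{ over all feasible }\boldsymbol\Omega .$$
Their Theorem 2 asserts that **CM** has an ordered optimal solution for all $N$ and $\gamma$.

### 3.2. The Objective Function

The cost $C$ is a sum over groups. A singleton $\{m\}$ costs
$$\lambda_1(1-Se)(1-u_m)+\lambda_2(1-Sp)u_m+\lambda_3,$$
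and a pool $A$ of size $n$ costs
$$\lambda_1(1-Se^2)\sum_{m\in A}(1-u_m)+\lambda_2(1-Sp)\Big(Se\sum_{m\in A}u_m-\sigma n\pi(A)\Big)+\lambda_3\big(1+nSe-\sigma n\pi(A)\big).$$
Once the shape is fixed, only two terms matter.

**Lemma 1.** *Let $\mu=(1-Se)(\lambda_1Se+\lambda_2(1-Sp))\ge0$ and $\kappa=\sigma(\lambda_2(1-Sp)+\lambda_3)\ge0$. Then*
$$C(\boldsymbol\Omega,\boldsymbol u)=K+\mu\sum_{\text{singletons }\{m\}}u_m-\kappa\sum_{\text{pools }\Omega_i}n_i\,\pi(\Omega_i),\tag{1}$$
*where $K$ is an affine function of $\boldsymbol u$ that depends on $\boldsymbol\Omega$ only through its shape.*

We call the last sum in (1) the *pool sum*.

## 4. Structural Properties

### 4.1. A Fixed Risk Vector

**Theorem 1.** *Fix $1\ge u_1\ge\dots\ge u_N\ge0$. For every scheme $\boldsymbol\Omega$, there is an ordered scheme $\boldsymbol\Omega'$ of the same shape, with its singletons last, such that $C(\boldsymbol\Omega',\boldsymbol u)\le C(\boldsymbol\Omega,\boldsymbol u)$.*

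To obtain $\boldsymbol\Omega'$, list the pools by decreasing $n_i\pi(\Omega_i)$, append the singletons, and refill the groups in rank order.

Thus ordering loses nothing, for any $N$, $\gamma$, and risk distribution, if the tester fixes the group sizes but may permute them for each batch. Problem **CM** does not allow this permutation.

### 4.2. Static Schemes

To pass to expectations, we need an arrangement that does not depend on $\boldsymbol u$. Let $\boldsymbol\Omega^\downarrow$ be the ordered scheme with the shape of $\boldsymbol\Omega$ whose group sizes are nonincreasing along the ranks.

**Theorem 2.** *Fix $1\ge u_1\ge\dots\ge u_N\ge0$. Then $C(\boldsymbol\Omega^\downarrow,\boldsymbol u)\le C(\boldsymbol\Omega,\boldsymbol u)$ under either of the following conditions:*

1. *All pools of $\boldsymbol\Omega$ have the same size.*
2. *All groups of $\boldsymbol\Omega$ have size at most $M$, and $u_N\ge1-1/M$.*

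**Corollary 1.** *Problem* **CM** *has an ordered optimal solution in each of the following cases:*

1. *$\gamma=1$.*
2. *Risks are at most $1/M$, and either some optimal scheme has all sizes at most $M$ or this size limit is added as a constraint.*
3. *$\gamma\ge N$, risks lie in $[p_0,p_1]$, and some integer $k\ge2$ satisfies*
$$(2k-1)p_1\le1\qquad\text{and}\qquad\kappa k(1-p_1)^k\big(1-(1-p_0)^k\big)>\lambda_3 .$$

For example, take the test and cost parameters of ABB's case study, for which $\kappa/\lambda_3=0.9494$. If risks lie between $0.1\%$ and $1\%$ and $\gamma\ge N$, then part 3 applies with $k=50$ for every $N$. The risk distribution that ABB fit is not confined to this interval.

Without any restriction on the risks, an approximate statement remains.

**Corollary 2.** *If some optimal solution of* **CM** *has all sizes at most $M$, then some feasible ordered scheme has expected cost within $\kappa M(M-1)\sqrt{N/8}$ of the optimum.*

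For fixed $M$, the loss per subject is therefore $O(N^{-1/2})$.

## 5. Case Study: An Instance with No Ordered Optimum

### 5.1. Why the Interchange Argument Does Not Suffice

In Case II of ABB's proof, the realization decides whether the smaller of two pools receives the lower or the higher risks. Table 1 shows that this dependence is unavoidable. By (1), a larger pool sum is better.

**Table 1.** Pool Sums for Three Schemes with $N=5$

| Scheme | $\boldsymbol u=(1,.9,.9,.9,.9)$ | $\boldsymbol u=(.5,.5,.5,.5,0)$ |
|---|---|---|
| $\{1,2\},\{3,4,5\}$ | 3.987 | 0.500 |
| $\{1,2,3\},\{4,5\}$ | 4.050 | 0.375 |
| $\{1,2,5\},\{3,4\}$ | 4.050 | 0.500 |

If $\boldsymbol U$ were a mixture of these two vectors, the unordered scheme would beat both ordered schemes of its shape. A counterexample to ABB's theorem must do more: the risks must be iid, and schemes of all shapes must be beaten.

### 5.2. The Counterexample

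Let $M\ge4$, $N=6M-1$, and $v=1-1/M$. Put $e_1=1-Se$ and $e_n=1-\sigma nv^n$ for $n\ge2$, and note that $e_{M-1}=e_M$. We require
$$0<6e_M<e_n\qquad\text{for all } n\le N \text{ with } n\notin\{M-1,M\}.\tag{2}$$

**Remark 1.** Condition (2) can be met for every $M\ge4$. The sequence $nv^n$ is maximal exactly at $n=M-1$ and $n=M$, and its maximum $w$ exceeds $(M-1)/\mathrm e>1$. It suffices to take $Sp=1$ and $Se$ slightly below $1/w$.

Fix any $0\le r_1<r_2<1/M<r_3\le1$. For small $\beta>0$, consider the following risk distribution.

**Table 2.** The Risk Distribution

| Type | low | low | typical | high |
|---|---|---|---|---|
| Risk | $r_1$ | $r_2$ | $1/M+\beta^{2M-1}$ | $r_3$ |
| Probability | $\beta$ | $\beta$ | $1-2\beta-\beta^{3M}$ | $\beta^{3M}$ |

**Theorem 3.** *Let $M\ge4$, $N=6M-1$, $\gamma\ge2$, $z=0$, and $\lambda_1=\lambda_2=0$, and assume (2). Let the risks be iid as in Table 2, with $\beta$ sufficiently small. Then every optimal solution of* **CM** *has five groups of size $M$ and one of size $M-1$, and no optimal solution is ordered. The same conclusions hold for some risk distribution with a continuous positive density on $[r_1,r_3]$.*

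The objective here is the expected number of tests. ABB's standing assumption $\lambda_1(1-Se)\ge\lambda_2(1-Sp)$ holds trivially.

For a concrete instance, take $M=4$, $N=23$, $Se=0.8$, and $Sp=0.99$. Then $e_3=e_4=1/6400$ and every other $e_n$ exceeds $0.06$, so (2) holds. The risks may be taken to be $0$, $\tfrac18$, $\tfrac14+\beta^7$, and $\tfrac12$, with probabilities $\beta$, $\beta$, $1-2\beta-\beta^{12}$, and $\beta^{12}$.

Theorem 3 refutes ABB's Theorem 2. It also refutes the equivalence in their Theorem 3, whose path formulation searches only ordered schemes. Since $r_3$ may be arbitrarily close to $1/M$, the risk bound in part 2 of Corollary 1 is best possible for every $M\ge4$.

## 6. Conclusions and Suggestions for Future Research

For a fixed risk vector, one sorting step shows that an ordered scheme is optimal. For static schemes, the corresponding statement holds under the conditions of Corollary 1 and fails in general.

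The counterexample concerns exact optimality, and we do not claim that the loss is large in practice. ABB's algorithm still finds the best ordered static scheme. Moreover, no static scheme beats reoptimizing for every batch. The gap of about 2.2% that ABB estimate between their scheme and that benchmark therefore also bounds the loss from ordering in their base case, up to simulation error.

We leave two questions open. Does the static theorem hold for perfect tests with unrestricted group sizes? What is the smallest batch size for which it fails?

## Appendix A. Mathematical Proofs

We use the rearrangement inequality (Hardy et al. 1952, Theorem 368): if $a_1\ge\dots\ge a_N$ and $x_1\ge\dots\ge x_N$ are real, then $\sum_m a_{\tau(m)}x_m\le\sum_m a_mx_m$ for every permutation $\tau$.

**Proof of Lemma 1.** Put $h(u)=\lambda_1(1-Se^2)(1-u)+\lambda_2(1-Sp)Se\,u+\lambda_3Se$. A pool $A$ costs $\sum_{m\in A}h(u_m)+\lambda_3-\kappa|A|\pi(A)$. A singleton $\{m\}$ costs $h(u_m)+\mu u_m+(1-Se)(\lambda_3-\lambda_1Se)$. Summing over the groups gives (1). □

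**Proof of Theorem 1.** Suppose first that $u_N>0$. Give each pool the weight $w_i=n_i\pi(\Omega_i)>0$ and each singleton the weight $w_i=0$. Number the groups so that $w_1\ge\dots\ge w_g$. Let $\Omega_1'$ consist of the first $n_1$ ranks, $\Omega_2'$ of the next $n_2$, and so on.

The singletons now hold the smallest $u_m$, so the singleton sum in (1) does not increase. Since $x-1\ge\log x$, the change in the pool sum is
$$\sum_i w_i\left(\frac{\pi(\Omega_i')}{\pi(\Omega_i)}-1\right)\ \ge\ \sum_i w_i\sum_{m\in\Omega_i'}\log u_m-\sum_i w_i\sum_{m\in\Omega_i}\log u_m\ \ge\ 0 .$$
The last step is the rearrangement inequality, with each $w_i$ repeated $n_i$ times. By (1), the cost does not increase.

If $u_N=0$, apply this to the vectors $(\max\{u_m,1/j\})_m$ for $j=1,2,\dots$. Some $\boldsymbol\Omega'$ occurs for infinitely many $j$, and it works for $\boldsymbol u$ by continuity. □

**Proof of Theorem 2.** By Theorem 1, we may assume that $\boldsymbol\Omega$ is ordered with its singletons last. Under condition 1, it then equals $\boldsymbol\Omega^\downarrow$.

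Under condition 2, suppose that a pool of size $a$ immediately precedes a pool of size $b>a$. Let $X$, $Y$, and $Z$ be the products of $u_m$ over the first $a$, the middle $b-a$, and the last $a$ of their ranks. Exchanging the two sizes changes the pool sum by
$$(bXY+aZ)-(aX+bYZ)=(X-Z)(bY-a).$$
This is nonnegative, because $X\ge Z$ and
$$Y\ge(1-1/M)^{b-a}\ge1-\frac{b-a}{M}\ge\frac ab .$$
Sorting the sizes by such adjacent exchanges leads to $\boldsymbol\Omega^\downarrow$. □

**Proof of Corollary 1.** For parts 1 and 2, take an optimal $\boldsymbol\Omega$, with sizes at most $M$ in part 2. The scheme $\boldsymbol\Omega^\downarrow$ is feasible and does not depend on $\boldsymbol u$. Taking expectations in Theorem 2 shows that it is optimal.

For part 3, split any group of size at least $2k$ into pools $A$ and $B$ with $|A|=k\le|B|$. The new scheme is feasible because $\gamma\ge N$. For every realization, the cost decreases by
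$$\kappa\Big[k\,\pi(A)\big(1-\pi(B)\big)+|B|\,\pi(B)\big(1-\pi(A)\big)\Big]-\lambda_3\ \ge\ \kappa k(1-p_1)^k\big(1-(1-p_0)^k\big)-\lambda_3>0 .$$
Hence optimal sizes are at most $M=2k-1$, and part 2 applies. □

**Proof of Corollary 2.** Let $\bar{\boldsymbol u}=\mathbf E\boldsymbol U$, $D_m=U_m-\bar u_m$, and $V=\sum_m\mathbf ED_m^2$. On the unit cube, the mixed second derivatives of $\pi(A)$ lie in $[0,1]$ and the pure ones vanish. Its first-order Taylor expansion at $\bar{\boldsymbol u}$ therefore has absolute error at most
$$\sum_{m<l\text{ in }A}|D_mD_l|\le\tfrac12(|A|-1)\sum_{m\in A}D_m^2 .$$
By (1), every scheme with sizes at most $M$ satisfies $|F(\boldsymbol\Omega)-C(\boldsymbol\Omega,\bar{\boldsymbol u})|\le\frac12\kappa M(M-1)V$. Apply Theorem 1 to the given optimal scheme at the nonincreasing vector $\bar{\boldsymbol u}$. The resulting ordered scheme is feasible and is within $\kappa M(M-1)V$ of the optimum.

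To bound $V$, let $\boldsymbol U'$ be an independent copy of $\boldsymbol U$, and let $B_s$ and $B_s'$ count the coordinates of these vectors that exceed $s$. The counts are independent binomial variables with the same law, so $\mathbf E|B_s-B_s'|\le\sqrt{N/2}$. Both vectors are sorted and lie in $[0,1]^N$, and hence
$$V\le\tfrac12\sum_m\mathbf E|U_m-U_m'|=\tfrac12\int_0^1\mathbf E|B_s-B_s'|\,ds\le\sqrt{N/8}.\qquad\square$$

**Proof of Theorem 3.** Throughout, $\beta\to0$ with all other parameters fixed, and $c$ denotes a positive constant independent of $\beta$. By a union bound,
$$\Pr(\text{at least }j\text{ subjects are low and at least }l\text{ are high})=O(\beta^{\,j+3Ml}).\tag{3}$$

*Step 1: The optimal shape.* With probability tending to one, all subjects are typical. Hence
$$F(\boldsymbol\Omega)\to N\,Se+\sum_ie_{n_i}.$$
The shape with five groups of size $M$ and one of size $M-1$ is feasible and has $\sum_ie_{n_i}=6e_M$. Every other shape either uses a size outside $\{M-1,M\}$ or has at least seven groups. By (2), its sum is strictly larger. There are finitely many schemes, so for small $\beta$ every optimal scheme has the stated shape.

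*Step 2: Moving one subject.* Take an ordered scheme of this shape, and let $J$ be its group of size $M-1$. Let $I\cup\{k\}$ be another group, with $|I|=M-1$. Moving rank $k$ into $J$ preserves the shape. It increases the pool sum by
$$(M-1)\pi(I)+MU_k\pi(J)-MU_k\pi(I)-(M-1)\pi(J)=MG,$$
where
$$G=(U_k-v)\big(\pi(J)-\pi(I)\big),\qquad|G|\le1 .$$
The move thus lowers $F$ by $\sigma M\,\mathbf EG$, and $\sigma>0$ because $e_2>e_M$. It remains to choose the move so that $\mathbf EG>0$.

*Case I: $J$ is not the last group.* Write $J=\{i+1,\dots,i+M-1\}$. Let $I\cup\{k\}$ be the next group, and let $k=i+2M-1\le N$ be its last rank. Then $\pi(J)\ge\pi(I)$ always.

Consider the event that $i+1$ subjects have risk $r_1$, another $2M-2$ have risk $r_2$, and the rest are typical. It has probability at least $c\beta^k$. On it, $G$ equals the positive constant $(1/M-r_2)(r_2-r_1)(1-r_2)^{M-2}$.

If at most $i$ subjects are low and at most one is high, then ranks $i+1,\dots,k-1$ are all typical and $G=0$. Negative values of $G$ can therefore occur only on the following events, whose probabilities we bound by (3):

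- At least two subjects are high. This has probability $O(\beta^{6M})$, and $6M=N+1\ge k+1$.
- At least $i+1$ subjects are low and exactly one is high. This has probability $O(\beta^{\,i+1+3M})$, and $i+1+3M\ge k+1$.
- At least $i+1$ subjects are low and none is high. This has probability $O(\beta^{\,i+1})$, and on it $G\ge-\beta^{2M-1}$. The product of these two orders is $\beta^{k+1}$.

Thus $\mathbf EG\ge c\beta^k-O(\beta^{k+1})>0$ for small $\beta$.

*Case II: $J$ is the last group.* Let $I\cup\{k\}$ be the preceding group, with $k=5M$. Then $\pi(J)\le\pi(I)$ always.

Consider the event that one subject is high and the rest are typical. It has probability at least $c\beta^{3M}$. On it, $U_k-v=-\beta^{2M-1}$ and $\pi(J)-\pi(I)\le-c$, so $G\ge c\beta^{2M-1}$.

A negative value of $G$ requires $U_k>v$, and hence at least $5M$ low subjects. By (3), this has probability $O(\beta^{5M})$. Thus $\mathbf EG\ge c\beta^{5M-1}-O(\beta^{5M})>0$ for small $\beta$.

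Each of the six ordered schemes of the optimal shape can therefore be strictly improved, so no ordered scheme is optimal.

*Step 3: Continuous risks.* Fix such a $\beta$. Sorting is continuous, so each $F(\boldsymbol\Omega)$ is the expectation of a bounded continuous function of $N$ iid risks. It is therefore continuous under weak convergence of the risk distribution. The distribution in Table 2 is a weak limit of distributions with continuous positive densities on $[r_1,r_3]$. Steps 1 and 2 give finitely many strict inequalities between values of $F$, and all of them persist for a sufficiently close approximation. □

## References

Anily S, Federgruen A (1991) Structured partitioning problems. *Oper. Res.* 39(1):130–149.

Aprahamian H, Bish DR, Bish EK (2019) Optimal risk-based group testing. *Management Sci.* 65(9):4365–4384.

Aprahamian H, Bish EK, Bish DR (2020) Static risk-based group testing schemes under imperfectly observable risk. *Stochastic Systems* 10(4):361–390.

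Chakravarty AK, Orlin JB, Rothblum UG (1985) Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment. *Oper. Res.* 33(4):820–834.

Dorfman R (1943) The detection of defective members of large populations. *Ann. Math. Statist.* 14(4):436–440.

Gao B, Hwang FK, Li WCW, Rothblum UG (1999) Partition polytopes over 1-dimensional points. *Math. Programming* 85(2):335–362.

Hardy GH, Littlewood JE, Pólya G (1952) *Inequalities*, 2nd ed. (Cambridge University Press, Cambridge, UK).

Hwang FK (1975) A generalized binomial group testing problem. *J. Amer. Statist. Assoc.* 70(352):923–926.

Hwang FK (1981) Optimal partitions. *J. Optim. Theory Appl.* 34:1–10.

Hwang FK, Rothblum UG (1996) Directional-quasi-convexity, asymmetric Schur-convexity and optimality of consecutive partitions. *Math. Oper. Res.* 21(3):540–554.

Hwang FK, Rothblum UG (2004) Partition-optimization with Schur convex sum objective functions. *SIAM J. Discrete Math.*, doi:10.1137/S0895480198347167.

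Malinovsky Y (2019) Sterrett procedure for the generalized group testing problem. *Methodol. Comput. Appl. Probab.* 21:829–840. arXiv:1609.04478.
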